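# On the limits of deterring click-fraud with aggregate streaming data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu (2026) shows that pro-rata deters click-fraud up to a threshold of fraud technology and keeps it bounded beyond that threshold. We determine how far both results can be improved by rules that see only aggregate data. A rule has order $k$ if it depends only on how many accounts display each pattern of streams on each set of at most $k$ tracks. We assume that accounts are divisible, uploading tracks is free, and fake accounts stream only their buyer. On a large platform, in the worst case over listening patterns and artists' information, we find the exact share of revenue that a rule of order $k$ can preserve for artists with real listeners. One explicit rule attains it. At order one this rule is pro-rata, so no stream or listener threshold has a better guarantee. If only a minimum real streaming volume is known, the technology that can be deterred, without paying unstreamed tracks, grows as $k^2$ and no faster.

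## 1 Introduction

A streaming platform can divide its subscription revenue in proportion to total streams, which is pro-rata, or one subscriber at a time, which is user-centric. The two rules react differently to fake accounts. Bergantiños and Moreno-Ternero (2025) and Ghosh et al. (2025) formulate axioms against manipulation that user-centric meets and pro-rata fails. Ghosh et al. also construct a fraud-proof rule, ScaledUserProp, that lies closer to pro-rata. These axioms let one account stream without limit.

Yu (2026) instead limits a fake account to $\lambda_0$ streams and studies the resulting game among artists. The outcome depends on an index $V$ that compares $\lambda_0$ with average real streaming and with the cost of fraud. Pro-rata is fraud-free at every profile of streamshares exactly when $V\le1$. When fraud occurs, total streams are at most $V$ times real streams. Yu restores honesty by mixing pro-rata with user-centric. Yu also finds that a low qualification threshold of the kind used by Spotify does not help, and leaves arbitrary thresholds open.

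The successful remedies have a common feature: they follow each account across the whole catalogue. Pro-rata and its usual amendments look at one track at a time. This paper asks how much linking across tracks deterrence requires. We say that a rule has *order $k$* if it can be computed from tables that cross-classify accounts by their streams on at most $k$ tracks. The rule may otherwise be arbitrary.

We extend Yu's model to divisible accounts and catalogues of freely uploaded tracks. The answer then depends on one number $c_k$, the least mass of accounts, per real user, that reproduces the first $k$ moments of real streaming volumes. It defines an index $V_k$ with $V_1=V$. As long as fake accounts stream only their buyer, we obtain three results.

1. A single rule of order $k$ makes honesty the unique equilibrium whenever $V_k\le1$. With $n$ artists and $V_k>n/(n-1)$, every rule of order $k$ that pays nothing to unstreamed tracks fails at some listening pattern.
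2. If $V_k>1$, the same rule preserves for artists with real listeners a share $(\delta/\beta)c_k$ of the fraud-free pool. Here $\delta$ is the price of a fake account and $\beta$ is the payout rate. On a large platform with private information, no rule of order $k$ guarantees more, whichever equilibrium is played. This bound needs no axiom beyond nonnegative payments and budget balance.
3. Under public information, rules of order $k$ that treat tracks symmetrically can improve the corresponding bound on fraud by at most a factor of two on a large platform.

We then evaluate $c_k$. Order two already removes $\lambda_0$ from Yu's bound if real volumes have bounded relative variance. If only the mean volume $\overline\lambda$ is known, order $k$ is worth no more than adding $3k^2$ to the mean, provided $\overline\lambda\ge1+3k^2$. If only a minimum volume is known, the technology that can be deterred grows as $k^2$.

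The moment problem behind $c_k$ is classical. It is the linear program of Prékopa (1988) for the probability of a union. Linial and Nisan (1990) analyzed its worst case by symmetrization and Chebyshev polynomials, and our Lemma 1(a) and Theorem 3(a) adapt their method. Proposition 1 uses the idea of duplicating an entire system, which Cheng and Friedman (2005) applied to reputation mechanisms. What is new here is that the value of the moment problem is the value of the design problem, over all rules of a given order and all their equilibria.

Section 2 sets out the model. Sections 3 and 4 treat weak and strong fraud technology. Section 5 compares the orders. Section 6 turns to existing remedies and to a stronger attack, and Section 7 concludes. Proofs are in Appendix A.

## 2 Model

There is a set $N$ of $n\ge2$ risk-neutral artists. Uploading is free, so artist $i$ owns a countably infinite catalogue $C_i$ of tracks. Catalogues are disjoint. Fix an integer $\lambda_0\ge2$ and let $\Lambda=\{1,\dots,\lambda_0\}$.

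An *account* is a vector $w=(w_t)$ of nonnegative integer stream counts, indexed by tracks, whose *volume* $|w|=\sum_tw_t$ lies in $\Lambda$. Thus the platform's limit applies to real and fake accounts alike. A *population* $W$ assigns nonnegative masses to finitely many accounts, and $|W|$ is its total mass. The real population has mass $m>0$, volume distribution $\mu$, and mean volume $\overline\lambda$. An artist may have none of the real listeners, or all of them.

Artists simultaneously buy fake populations. The population $F_i$ of artist $i$ streams only $C_i$. It has mass $x_i$ and costs $\delta x_i$, where $\delta>1$. Write $X=\sum_ix_i$.

Each unit of accounts adds $\beta\in(0,1)$ to the pool. A *rule* measurably assigns to each observed population $W$ payments $R_t(W)\ge0$ with $\sum_tR_t(W)=\beta|W|$. At real population $W$, the net gain of artist $i$ is

$$G_i=\sum_{t\in C_i}R_t\Big(W+\sum_{j\in N}F_j\Big)-\delta x_i .$$

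Let $\xi=(\delta-\beta)/\beta$ be Yu's fraud premium, and let $\kappa=\delta/\beta=1+\xi$. Under pro-rata, extra tracks and volumes below $\lambda_0$ are of no use to a cheater, so the game reduces to Yu's.

**Definition 1.** Take a set $J$ of between $1$ and $k$ tracks and positive integers $(a_t)_{t\in J}$. The associated *cell* is the mass of accounts with $w_t=a_t$ for all $t\in J$. The *report* of a population lists all cells and the total mass. A rule has *order $k$* if its payments depend only on the report.

We allow private information. An *environment* consists of finitely many states with positive probabilities, a real population in each state, and a signal for each artist. Her signal reveals at least the real cells that involve her own tracks. *Public information* means that there is a single state. An *equilibrium* is a Bayesian Nash equilibrium, possibly mixed, with finite expected purchases.

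For nonnegative measures on $\Lambda$, write $\nu\sim_k\nu'$ if $\int\lambda^r\,d\nu=\int\lambda^r\,d\nu'$ for $r=1,\dots,k$. Their masses may differ. The *imitation cost* of $\nu$ is

$$c_k(\nu)=\min\{|\nu'|:\ \nu'\ge0,\ \nu'\sim_k\nu\}.$$

This function is subadditive and positively homogeneous, and

$$\frac1{\lambda_0}\int\lambda\,d\nu=c_1(\nu)\le c_k(\nu)\le|\nu|. \tag{1}$$

Define

$$V_k(\mu)=\frac{1-c_k(\mu)}{\xi\,c_k(\mu)} .$$

Then $V_1=(\lambda_0-\overline\lambda)/(\xi\overline\lambda)$ is Yu's index $V$. Also, $V_k\le1$ is equivalent to $\kappa c_k\ge1$.

Two constructions are used throughout. For the lower bounds, fix a set $L_i\subset C_i$ of $\lambda_0$ tracks. In the population $U_i(\nu)$, for each $\lambda$, a mass $\nu(\lambda)$ of accounts is spread uniformly over the $\lambda$-element subsets of $L_i$. Each account streams every track of its subset once.

For the upper bounds, define the *audience* of track $t$ in a population $W$ by

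$$\mu_t(\lambda)=\sum_{w:\,|w|=\lambda}W(w)\,\frac{w_t}{\lambda}.$$

The *imitation-cost rule* pays

$$R^k_t(W)=\beta|W|\,\frac{c_k(\mu_t)}{\sum_u c_k(\mu_u)} .$$

**Lemma 1.**

(a) *If $\nu\sim_k\nu'$, then $U_i(\nu)$ and $U_i(\nu')$ have the same cells.*

(b) *Moments $1,\dots,k$ of $\mu_t$ are determined by the cells that involve $t$. Hence $R^k$ has order $k$.*

By (1), $R^1$ is pro-rata. For $k\ge\lambda_0$ the moments determine the measure, so $R^k$ is user-centric. The rule needs no knowledge of $\mu$, of $\delta$, or of who owns which track.

## 3 Case 1: Weak fraud technology

We first ask when honesty can be sustained. The rule may be tailored to the volume distribution, but it must work however real users spread their streams over tracks.

**Theorem 1.** *Suppose information is public, and fix $k$ and $\mu$.*

(a) *If $V_k(\mu)\le1$, honesty is the unique equilibrium under $R^k$ at every real population with volume distribution $\mu$.*

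(b) *Let $V_k(\mu)>n/(n-1)$. For every rule of order $k$ that pays nothing to unstreamed tracks, there is a real population with volume distribution $\mu$ at which honesty is not an equilibrium.*

The two thresholds meet as $n$ grows. Accordingly, we call the technology *weak at order $k$* if $V_k\le1$, and *strong* otherwise.

To see where the threshold comes from, note that a unit mass of real listeners brings $\beta$ into the pool. An artist can fabricate their cells for $\delta c_k$. If the fabrication is cheaper, a rule cannot pay for the real audience without overpaying for the imitation.

## 4 Case 2: Strong fraud technology

When deterrence fails, a rule might still limit the damage. Money is lost in two ways: some is spent on fake accounts, and some is captured by artists to whom nobody listens. The following measure counts both losses.

**Definition 2.** Let $P$ be the set of artists with real listeners. The *retention* of an equilibrium is

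$$\frac{\mathbb E\big[\sum_{i\in P}G_i\big]}{\beta\,\mathbb E[m]} .$$

Our main result identifies the best retention that can be guaranteed.

**Theorem 2.** *Fix $k$ and $\mu$ with $V_k=V_k(\mu)>1$, and let $c=c_k(\mu)$. Call an environment admissible if the real volume distribution $\mu'$ satisfies $c_k(\mu')\ge c$ in every state.*

(a) *In every admissible environment, an equilibrium exists under $R^k$. Every such equilibrium has retention at least $\kappa c$ and satisfies*

$$1+\frac{\mathbb E[X]}{c\,\mathbb E[m]}\le V_k. \tag{2}$$

(b) *For every $\varepsilon>0$ and all sufficiently large $n$, there is an admissible environment in which every equilibrium of every rule of order $k$ has retention at most $\kappa c+\varepsilon$. In each of its states, $\mu'$ is within $\varepsilon$ of $\mu$ in total variation.*

For $k=1$ and public information, (2) is Yu's bound on the ratio of total to real streams.

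In part (b) the environment is chosen before the rule. The designer may therefore use the prior, discriminate among artists, punish everyone when the data look inconsistent, and select the equilibrium. Artists may also use fake streams as messages to the platform. None of this helps, because an artist without listeners can imitate both an audience and the behavior that would accompany it.

The environment in part (b) has private information. Under Yu's assumption of public information, a weaker bound holds for every profile of streamshares. Call a rule *neutral* if permuting the tracks permutes their payments.

**Proposition 1.** *Fix $k$, $\mu$, and real streamshares $(d_i)_{i\in N}$, and let $c=c_k(\mu)$. There is a real population with these characteristics at which, under public information, every equilibrium of every neutral rule of order $k$ satisfies*

$$1+\frac{\mathbb E[X]}{cm}\ \ge\ \frac{(n-2)V_k(\mu)-2\kappa/\xi}{2(n-1)} .$$

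The right-hand side tends to $V_k/2$ as $n$ grows, which is half of the bound (2).

## 5 Comparison of orders

The gain from a higher order depends on what is known about real users. If their volumes are not too dispersed, pairs of tracks already suffice.

**Corollary 1.** *If $\mu$ has variance $\sigma^2$, then $V_2(\mu)\le\sigma^2/(\xi\overline\lambda^2)$. In particular, under public information, honesty is the unique equilibrium under $R^2$ whenever $\sigma^2\le\xi\overline\lambda^2$, however large $\lambda_0$ is.*

Without a bound on dispersion, progress is slower. For an integer $\underline\lambda$ with $1\le\underline\lambda<\lambda_0$, let

$$\gamma_k=\tanh^2\!\Big(k\,\operatorname{artanh}\sqrt{\underline\lambda/\lambda_0}\Big).$$

**Theorem 3.**

(a) *Over distributions supported on $\{\underline\lambda,\dots,\lambda_0\}$,*

$$\gamma_k\le\min_\mu c_k(\mu)\le\Big(1+\frac1{\underline\lambda}\Big)\gamma_k .$$

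(b) *Over distributions with a given mean $\overline\lambda\in[1+3k^2,\lambda_0)$,*

$$\frac{\overline\lambda}{\lambda_0}\le\min_\mu c_k(\mu)\le\frac{\overline\lambda+3k^2}{\lambda_0}.$$

Say that a rule *protects* a class of real populations if it pays nothing to unstreamed tracks and, under public information, honesty is an equilibrium at each member of the class. Write $\kappa_n=1+\frac n{n-1}\xi$.

**Corollary 2.**

(a) *The rule $R^k$ protects all populations with volumes at least $\underline\lambda$ if $\kappa\gamma_k\ge1$, that is, if*

$$\lambda_0\le\underline\lambda\,\coth^2\!\Big(\frac1k\operatorname{artanh}\sqrt{\beta/\delta}\Big). \tag{3}$$

*If any rule of order $k$ protects them, then $\kappa_n(1+1/\underline\lambda)\gamma_k\ge1$, and hence $\lambda_0\le\kappa_n(\underline\lambda+1)k^2$.*

(b) *Let $\overline\lambda\in[1+3k^2,\lambda_0)$. If a rule of order $k$ protects all populations with mean volume $\overline\lambda$, then $\lambda_0\le\kappa_n(\overline\lambda+3k^2)$.*

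The right-hand side of (3) grows as $k^2$. For $\delta=2\beta$, it permits the following ratios, after rounding.

| Order $k$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\lambda_0/\underline\lambda$ | 2 | 5.8 | 12.3 | 32.9 | 129.4 |

Part (b) concerns guarantees that, like Yu's, use only the mean volume. Pro-rata protects this class when $\lambda_0\le\kappa\overline\lambda$. On a large platform, no rule improves appreciably on that condition until $k$ is comparable to $\sqrt{\overline\lambda}$.

## 6 Discussion on alternative methods

### 6.1 Qualification thresholds

The following policies all have order one: a minimum number of streams per track, a minimum number of distinct listeners per track, a bonus for popular tracks, and a cap on the plays of a track by one account. Any combination of them also has order one. We complete such a policy by using pro-rata when no track qualifies. A secret random threshold is covered too, since its expected payments form a rule of order one.

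As $R^1$ is pro-rata, Theorem 2 shows that on a large platform none of these policies has a better worst-case retention than pro-rata. This holds for thresholds of every height. These policies are also neutral, so Proposition 1 limits what they can achieve under public information.

### 6.2 The weighted rule

Yu's weighted rule escapes our bounds because it has no order $k<\lambda_0$ once user-centric receives positive weight. To see this, put mass $\binom{k+1}{\lambda}$ on each $\lambda\in\{1,\dots,k+1\}$. Let $\nu_o$ and $\nu_e$ be the parts of this measure on odd and even volumes. The $(k+1)$-st finite difference annihilates polynomials of degree at most $k$, so $\nu_o\sim_k\nu_e$ and $|\nu_o|=|\nu_e|+1$.

Thus $U_1(\nu_o)+U_2(\nu_e)$ and $U_1(\nu_e)+U_2(\nu_o)$ have the same report and the same pro-rata payments, but different user-centric payments. By Corollary 2(a), deterrence itself needs only an order proportional to $\sqrt{\lambda_0/\underline\lambda}$.

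### 6.3 Fake streams on rivals

Corollary 1 relies on the assumption, shared with Yu, that fake accounts stream only their buyer. A cheater could also stream her rivals, so that their audiences look as suspicious as her own. A quadratic limit then applies to every volume distribution, even if all real users stream equally much.

**Proposition 2.** *Suppose fake accounts may stream any tracks.*

(a) *For any $\mu$, if a rule of order $k$ protects all populations with volume distribution $\mu$, then $\lambda_0\le3(1+2\xi)k^2\,\overline\lambda$.*

(b) *Under (3), some rule of order $k$ still protects all populations with volumes at least $\underline\lambda$.*

The rule in part (b) belongs to the weighted indices of Bergantiños and Moreno-Ternero (2025). Its weights come from a Chebyshev polynomial, which takes over the role of the cap in ScaledUserProp.

## 7 Concluding remarks

On a large platform, the protection that aggregate data can guarantee to a real audience is set by the cost of imitating that audience. Paying tracks in proportion to this cost attains the best guarantee at every order. At order one this strengthens Yu's defense of pro-rata, which turns out to be optimal in the worst case among all rules that read the data one track at a time.

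Our lower bounds are worst-case statements over listening patterns, and they use divisible accounts and free uploads. A rule tailored to a restricted set of patterns may do better. Under public information, the exact best bound on equilibrium fraud remains open. For neutral rules on large platforms, it lies between $V_k/2$ and $V_k$.

## A Proofs

Given $\mu$, let $c=c_k(\mu)$ and choose $\nu\sim_k\mu$ with $|\nu|=c$. Set $A_i=U_i(\mu)$ and $B_i=U_i(\nu)$. These populations have masses $1$ and $c$, and by Lemma 1(a) they have the same cells. Reports are additive across populations.

### A.1 Proof of Lemma 1

(a) A cell of $U_i(\nu)$ vanishes unless $J\subseteq L_i$ and every $a_t$ equals $1$. In that case, with $r=|J|\le k$, it equals

$$\binom{\lambda_0}{r}^{-1}\int\binom{\lambda}{r}\,d\nu .$$

The integrand is a polynomial in $\lambda$ of degree $r$ with no constant term. So the cell depends only on moments $1,\dots,k$ of $\nu$.

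(b) For $1\le r\le k$,

$$\int\lambda^r\,d\mu_t=\sum_wW(w)\,w_t\Big(\sum_uw_u\Big)^{r-1}.$$

Expanding the power gives monomials $\prod_{u\in J}w_u^{b_u}$ with $t\in J$, $|J|\le k$, and all $b_u\ge1$. The sum of such a monomial over the population is a linear combination of the cells indexed by $J$. ∎

### A.2 Proofs of Theorems 1(a) and 2(a)

Consider any environment in which $c_k(\mu')\ge c$ in every state. Call $\sum_{t\in C_i}c_k(\mu_t)$ the *score* of artist $i$. Let $s_i$ be her score at the real population, and let $s=\sum_is_i$. Real audiences sum to $m\mu'$, so subadditivity and (1) give

$$cm\le s\le m. \tag{4}$$

*Step 1 (Reduction).* A purchase of mass $x_i$ leaves all other scores unchanged. It adds measures of total mass $x_i$ to the buyer's audiences. By subadditivity and (1), it changes her score by some $\Delta\le x_i$. By Lemma 1(b), she knows $s_i$ and $\Delta$.

She can raise her score by exactly $x'$ with a mass $x'$ of accounts, each streaming one of her unused tracks $\lambda_0$ times. This follows from (1). Suppose $x_i>0$ and $\Delta<x_i$, and let her use this method instead, with $x'=\max\{\Delta,0\}<x_i$. Her share of the pool does not fall, so her royalty falls by at most $\beta(x_i-x')$. She saves $\delta(x_i-x')$, so the original purchase is strictly dominated.

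Hence $\Delta=x_i$ almost surely in equilibrium. Writing $\phi=(m+X)/(s+X)$, we then have

$$G_i=\beta(s_i+x_i)\phi-\delta x_i=\beta s_i+\beta(m-s)\frac{s_i+x_i}{s+X}-\beta\xi x_i. \tag{5}$$

*Step 2 (Existence).* The payoff (5) is continuous, and it is concave in $x_i$. A purchase above the largest value of $m/\xi$ across states is worse than honesty. Treat each signal of each artist as a separate player. The resulting game has compact intervals as strategy sets and continuous payoffs that are concave in own action, so it has a pure equilibrium. By Step 1, this is an equilibrium of the original game.

*Step 3 (Bounds).* Fix any equilibrium. Honesty would give artist $i$

$$\beta s_i\,\frac{m+X-x_i}{s+X-x_i}\ \ge\ \beta s_i\phi,$$

because $s\le m$. Therefore, for each of her signals,

$$\mathbb E[G_i\mid\text{signal}]\ge\beta\,\mathbb E[s_i\phi\mid\text{signal}]. \tag{6}$$

Combining (5) with (6) and summing over artists gives $\mathbb E[X(\phi-\kappa)]\ge0$. Let $\psi=(m+X)/(cm+X)$. By (4), $\phi\le\psi$ and $s\phi\ge cm\psi$. In particular,

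$$\mathbb E[X(\psi-\kappa)]\ge0. \tag{7}$$

If $\kappa c\ge1$, then $\psi<\kappa$ whenever $X>0$. So (7) forces $X=0$ almost surely. Together with Step 2, this proves Theorem 1(a).

If $\kappa c<1$, put $g=(1-\kappa c)/\xi=c(V_k-1)>0$. Then

$$\psi-\kappa=\frac{\xi(gm-X)}{cm+X},$$

so $(gm-X)(\psi-\kappa)\ge0$. With (7), this yields $\mathbb E[m\psi]\ge\kappa\,\mathbb E[m]$. Each artist knows whether she is in $P$, and $s_i=0$ outside $P$. Hence (6) gives

$$\mathbb E\Big[\sum_{i\in P}G_i\Big]\ge\beta\,\mathbb E[s\phi]\ge\beta c\,\mathbb E[m\psi]\ge\beta\kappa c\,\mathbb E[m].$$

The expected gains of the other artists are nonnegative by (6), and $\sum_iG_i=\beta(m-\xi X)$. Thus $\mathbb E[X]\le g\,\mathbb E[m]$, which is (2). ∎

### A.3 Proof of Theorem 1(b)

Suppose honesty is an equilibrium at each population $W^i=\sum_{j\ne i}A_j$. All of these have volume distribution $\mu$. At $W^i$, an honest artist $i$ earns nothing. If she buys $B_i$, the observed population has the cells of $\sum_jA_j$ and mass $n-1+c$.

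This report is the same for every $i$. At this report each artist must therefore receive at most $\delta c$. Budget balance gives $\beta(n-1+c)\le n\delta c$, which rearranges to $V_k\le n/(n-1)$. ∎

### A.4 Proof of Theorem 2(b)

*Step 1 (Environment).* Fix an integer $K\ge2$, and let $n>K^2$. A state is a pair $(P,Z)$. The set $P\subseteq N$ has at least $K^2$ elements and is drawn with probability proportional to $K^{-|P|}$. Independently, $Z$ is uniform on $\{1,\dots,K\}$. The real population is

$$W(P,Z)=\sum_{i\in P}\Big[\Big(1-\frac Z{|P|}\Big)A_i+\frac Z{|P|}B_i\Big].$$

Its cells are those of $\sum_{i\in P}A_i$. Each artist observes only whether she belongs to $P$, which reveals the cells involving her tracks. The real mass is

$$m=|P|-Z(1-c)\in\big[(1-1/K)|P|,\ |P|\big]. \tag{8}$$

The volume distribution satisfies $m\mu'=(|P|-Z)\mu+Z\nu\sim_k|P|\mu$. Hence $c_k(\mu')=c|P|/m\ge c$. Also, $\mu'$ is a mixture that puts weight at least $1-1/K$ on $\mu$, so it is within $1/K$ of $\mu$.

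The size $|P|$ is binomial with parameters $n$ and $1/(K+1)$, conditioned on being at least $K^2$. So for all large $n$,

$$\Pr(|P|=K^2)\le\frac1{2K},\qquad q:=\Pr(i\in P)\le\frac12. \tag{9}$$

*Step 2 (Imitation).* Fix a rule of order $k$ and an equilibrium. Let $\overline R_i(P,Z)$ be the expected royalty of artist $i$ in state $(P,Z)$, and let $y_i$ be her expected purchase when $i\in P$. Let $G^+$ and $G^-$ be the expected total gains of artists inside and outside $P$. Both are nonnegative, since honesty is available. Their sum is $\beta\,\mathbb E[m-\xi X]$, so

$$G^-\le\beta\,\mathbb E|P|,\qquad \mathbb E[X]\le\mathbb E|P|/\xi. \tag{10}$$

Consider the following deviation by artist $i$ when $i\notin P$. She buys $B_i$, together with a draw from the strategy she would use if she were in $P$.

For $Z<K$, the populations $W(P,Z)+B_i$ and $W(P\cup\{i\},Z+1)$ have the same cells. By (8), they also have the same mass. Every other artist receives the same signal in the two states. The deviation therefore earns the expected royalty $\overline R_i(P\cup\{i\},Z+1)$. For $Z=K$, it earns a nonnegative royalty. No such deviation is profitable, so

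$$G^-\ge\sum_{(P,Z):\,Z<K}\Pr(P,Z)\sum_{i\notin P}\overline R_i(P\cup\{i\},Z+1)-\delta\sum_i\Pr(i\notin P)(c+y_i).$$

The prior satisfies $\Pr(P,Z)=K\Pr(P\cup\{i\},Z+1)$ in the first sum, and $\Pr(i\notin P)\le Kq$. Let $D$ be the event that $Z=1$ or $|P|=K^2$. Dividing by $K$ and reindexing the first sum gives

$$\frac{G^-}K\ \ge\ \mathbb E\Big[\mathbf 1_{D^c}\sum_{i\in P}\overline R_i\Big]-\delta c\,\mathbb E|P|-\delta q\sum_iy_i .$$

We have $G^+=\mathbb E\big[\sum_{i\in P}\overline R_i\big]-\delta q\sum_iy_i$, and the pool never exceeds $\beta(|P|+X)$. Hence

$$G^+\le\frac{G^-}K+\delta c\,\mathbb E|P|+\beta\,\mathbb E\big[\mathbf 1_D(|P|+X)\big]. \tag{11}$$

*Step 3 (Boundary states).* No artist observes $Z$, so it is independent of $(P,X)$. The event $Z=1$ thus contributes $\mathbb E[|P|+X]/K$ to the last expectation in (11).

Conditional on $|P|=K^2$, an artist lies in $P$ with probability $K^2/n\le q$. She lies outside $P$ with probability at most $1\le2(1-q)$. Her purchase depends only on her signal, so

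$$\mathbb E\big[\,|P|+X\ \big|\ |P|=K^2\big]\le2\,\mathbb E[|P|+X].$$

By (9), this event also contributes at most $\mathbb E[|P|+X]/K$. Substituting these bounds and (10) into (11), and then using (8), we obtain

$$\frac{G^+}{\beta\,\mathbb E[m]}\le\frac K{K-1}\Big(\kappa c+\frac{3+2/\xi}K\Big).$$

Choosing $K$ large completes the proof. ∎

### A.5 Proof of Proposition 1

Let $W=m\sum_jd_jA_j$ and $B=m\sum_jd_jB_j$. They have the same cells, and $|B|=cm$. Fix an equilibrium at $W$, and write the expected total gain as $\beta mY$, where $Y=1-\xi\,\mathbb E[X]/m$. Some artist $i$ expects at most $\beta mY/n$.

Let $Q=C_i\setminus L_i$. Both $Q$ and its complement in the set of all tracks are countably infinite, so some involution $\iota$ exchanges them. Let $F$ be the total purchase of the other artists, and let $F'$ be an independent copy of $F$ drawn by artist $i$. If she buys $\iota(B+F')$, the observed population is

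$$O(F,F')=W+F+\iota(B+F').$$

The populations $\iota O(F,F')$ and $O(F',F)$ have the same report. By neutrality, the payment to $Q$ at $O(F,F')$ equals the payment to its complement at $O(F',F)$. Since $F$ and $F'$ are exchangeable, $Q$ receives half of the expected pool. Her expected gain is therefore at least

$$\frac\beta2\big(m+cm+2\,\mathbb E|F|\big)-\delta\big(cm+\mathbb E|F|\big)\ \ge\ \beta m\Big(Y-\frac{1-c}2-\kappa c\Big),$$

where we used $\mathbb E|F|\le\mathbb E[X]$. This cannot exceed $\beta mY/n$, so

$$Y\le\frac n{n-1}\Big(\kappa c+\frac{1-c}2\Big).$$

Substituting the definitions of $Y$ and $V_k$ gives the claim. ∎

### A.6 Proof of Theorem 3

Let $\Pi_k$ denote the polynomials of degree at most $k$ that vanish at $0$. Let $T_k$ be the Chebyshev polynomial. It satisfies $|T_k|\le1$ on $[-1,1]$ and $T_k(\cosh\theta)=\cosh k\theta$. It is increasing and convex on $[1,\infty)$, with $T_k'(1)=k^2$.

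We use two classical inequalities (Rivlin, 1990). Suppose $f$ has degree at most $k$ and $|f|\le b$ on $[u,u+\ell]$. *Markov's inequality* states that $|f'|\le2k^2b/\ell$ on that interval. *Chebyshev's growth bound* states that $|f(z)|\le b\,T_k(1+2(u-z)/\ell)$ for $z\le u$.

The next lemma follows Ehlich and Zeller (1964).

**Lemma 2.** *Let $u$ and $\ell>k^2$ be integers. If $f$ has degree at most $k$ and $|f|\le b$ at the integers of $[u,u+\ell]$, then $|f|\le b/(1-k^2/\ell)$ on the whole interval.*

*Proof.* Let $M$ be the maximum of $|f|$ on the interval. Every point is within $1/2$ of one of its integers, so Markov's inequality gives $M\le b+k^2M/\ell$. ∎

**Lemma 3.** *For every distribution $\mu$ with mean $\overline\lambda$, there are nonnegative measures $\nu^+$ and $\nu^-$ on $\Lambda$ with $\mu+\nu^-\sim_k\nu^+$ and $|\nu^+|+|\nu^-|\le3k^2\overline\lambda/\lambda_0$.*

*Proof.* By linear programming duality, the least value of $|\nu^+|+|\nu^-|$ equals the maximum of $\int p\,d\mu$ over $p\in\Pi_k$ with $|p|\le1$ on $\Lambda$. It suffices to show that every such $p$ satisfies $|p(\lambda)|\le3k^2\lambda/\lambda_0$ on $\Lambda$. This is immediate if $3k^2\ge\lambda_0$. Otherwise Lemma 2 gives $|p|\le3/2$ on $[0,\lambda_0]$. Markov's inequality then gives $|p'|\le3k^2/\lambda_0$, and $p(0)=0$. ∎

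*Part (a).* Put $\ell=\lambda_0-\underline\lambda$ and $\tau=T_k(1+2\underline\lambda/\ell)$. If $\cosh\theta=1+2\underline\lambda/\ell$, then $\tanh^2(\theta/2)=\underline\lambda/\lambda_0$. Hence $(\tau-1)/(\tau+1)=\tanh^2(k\theta/2)=\gamma_k$. Define

$$p^*(\lambda)=\frac{\tau-T_k\big(1+2(\underline\lambda-\lambda)/\ell\big)}{\tau+1}. \tag{12}$$

Then $p^*\in\Pi_k$. Moreover, $0<p^*\le1$ on $\Lambda$, and $p^*\ge\gamma_k$ on $[\underline\lambda,\lambda_0]$. For $\mu$ supported on this interval and $\nu\sim_k\mu$,

$$|\nu|\ge\int p^*\,d\nu=\int p^*\,d\mu\ge\gamma_k .$$

For the upper bound, let $c^*\le1$ be the minimum and put $\eta=k^2/\ell$. Convexity of $T_k$ gives $\tau-1\ge2\underline\lambda\eta$. If $\eta\ge1$, then $\gamma_k\ge\underline\lambda/(\underline\lambda+1)$, and the bound holds.

Suppose $\eta<1$. Minimizing $|\nu|$ jointly over $\mu$ and $\nu\sim_k\mu$ is a linear program with value $c^*$. Its dual supplies $p\in\Pi_k$ with $c^*\le p\le1$ on $\{\underline\lambda,\dots,\lambda_0\}$. Apply Lemma 2 to $f=p-(1+c^*)/2$, and then apply the growth bound at $z=0$. This gives

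$$(1+c^*)(1-\eta)\le(1-c^*)\tau .$$

Therefore

$$c^*(\tau+1)\le\tau-1+2\eta\le(\tau-1)\Big(1+\frac1{\underline\lambda}\Big).$$

*Part (b).* The lower bound is (1). Let $e_\lambda$ be the unit mass at $\lambda$, and apply Lemma 3 to $e_1$. This gives $e_1+\nu^-\sim_k\nu^+$ with $|\nu^+|+|\nu^-|\le3k^2/\lambda_0$. After normalization, $e_1+\nu^-$ has mean at most $1+3k^2\le\overline\lambda$. By continuity, for some $h\ge0$ the distribution

$$\mu=\frac{e_1+\nu^-+he_{\lambda_0}}{M},\qquad M=1+|\nu^-|+h,$$

has mean $\overline\lambda$. Then $h/M\le\overline\lambda/\lambda_0$, and

$$c_k(\mu)\le\frac{|\nu^+|+h}{M}\le\frac{3k^2+\overline\lambda}{\lambda_0}.\qquad∎$$

### A.7 Proofs of Corollaries 1 and 2

*Corollary 1.* If $\nu\sim_2\mu$, the Cauchy–Schwarz inequality gives $\overline\lambda^2\le|\nu|(\overline\lambda^2+\sigma^2)$, as in Chung and Erdős (1952). Hence $1/c_2-1\le\sigma^2/\overline\lambda^2$. The last claim follows from Theorem 1(a). ∎

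*Corollary 2.* Sufficiency in (a) follows from Theorems 1(a) and 3(a). By Theorem 1(b), protecting all populations with volume distribution $\mu$ requires $\kappa_nc_k(\mu)\ge1$. Apply this to the minimizing distributions in Theorem 3. Finally, $\tanh(ky)\le k\tanh y$ for $y\ge0$ implies $\gamma_k\le k^2\underline\lambda/\lambda_0$. ∎

### A.8 Proof of Proposition 2

(a) Take $\nu^+$ and $\nu^-$ from Lemma 3, and let $x=|\nu^+|+|\nu^-|$. At the real population $U_2(\mu)$, an honest artist 1 earns nothing. If she buys $U_1(\nu^+)+U_2(\nu^-)$, the observed population has the cells of $U_1(\nu^+)+U_2(\nu^+)$ and mass $1+x$.

Artist 2 can produce the same report from the real population $U_1(\mu)$ at the same cost. At this report the two artists share the whole pool, and neither may receive more than $\delta x$. Hence $\beta(1+x)\le2\delta x$, so $x\ge1/(1+2\xi)$. Lemma 3 gives the claim.

(b) Divide the pool in proportion to the track scores $\int p^*\,d\mu_t$, with $p^*$ from (12). This rule has order $k$ by Lemma 1(b), and it pays nothing to unstreamed tracks. Let $s_i$ be the total real score of artist $i$, and let $s=\sum_is_i$. Then $\gamma_km\le s\le m$, so (3) gives $m/s\le\kappa$.

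A purchase of mass $x$ raises the buyer's score by at most $x$ and lowers no score. Against honest rivals, her net gain is therefore at most

$$\beta(s_i+x)\frac{m+x}{s+x}-\delta x\ \le\ \beta\frac ms(s_i+x)-\delta x\ \le\ \beta\frac ms\,s_i ,$$

which is her gain from honesty. ∎
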